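\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{thm}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\be}{\bm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\title{SGD on a Sparse Linear Model\\ Overfits by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Nakkiran et al.\ (2019): in a sparse linear model with label noise, stochastic gradient descent (SGD) fits every training label and still attains asymptotically optimal population accuracy.
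The proof rests on one change of variables, after which an SGD step simply moves two numbers toward each other by the same amount.
This observation shows at once that SGD converges and what it converges to.
We use no matrices and no convergence theorem from optimization.
The argument also removes a simplifying assumption from the original proof and admits more initializations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Overparameterized models can memorize arbitrary labels~\cite{ZBHRV}, and yet the ones produced by SGD often predict well.
Nakkiran, Kaplun, Kalimeris, Yang, Edelman, Zhang and Barak~\cite{NKK} proposed an explanation: SGD first acquires a simple classifier, and it does not lose that classifier when it goes on to fit the noise.
Their Theorem~1 establishes the second half of this picture for linear classifiers, on data with one noisy signal coordinate and many uninformative ones.

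The proof in~\cite{NKK} takes convergence from general optimization theory, expresses the limit through the inverse Gram matrix of the data, evaluates the inverse with the Sherman--Morrison formula, and estimates the resulting coordinates.
In this paper we show that the algebra can be avoided.
Let each training point \emph{vote} for the value of the signal weight that would fit that point exactly, and count the current signal weight as one more vote.
The theorem then comes down to two facts.

\begin{claim}[Informal]\label{clm:avg}
SGD averages the votes, so all of them converge to their initial mean.
\end{claim}

\begin{claim}[Informal]\label{clm:mean}
By the law of large numbers, this mean outweighs every weight that training leaves untouched.
\end{claim}

Once the votes agree, the training set is fit.
A fresh point almost always meets an untouched weight, so the signal coordinate decides its predicted label.

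\begin{remark}[Beyond the original statement]
The proof in~\cite{NKK} assumes that the fraction of noisy training points equals its expectation exactly.
We do not need this.
We also obtain explicit error bounds, and with $n$ samples we can relax the lower bound on the initial signal weight from $-n^{0.99}$ to a negative multiple of $n$.
\end{remark}

\paragraph{Related Work.}
The model and the theorem are due to Nakkiran et al.\ (2019)~\cite{NKK}, whose proof is the only earlier one we know of.
We keep three of its ideas: the union bound showing that training points have distinct noise coordinates, the use of Chebyshev's inequality, and the final comparison of two weights at a fresh point.
Our contribution is the change of variables, which replaces their Lemma~1 and the calculations based on it.

Repeated pairwise averaging is classical; see Boyd et al.\ (2006) and Aldous \& Lanoue (2012)~\cite{BGPS,AL}.
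We analyze it in the standard way, through a conserved mean and a shrinking variance, and we write the argument out in full.
SGD on the square loss is here a relaxed form of the randomized Kaczmarz method of Strohmer \& Vershynin (2009)~\cite{SV}.
Gower \& Richt\'arik (2015) and Loizou \& Richt\'arik (2016)~\cite{GR,LR} study averaging by viewing it as a Kaczmarz method.
We use that connection in the opposite direction.

Harmless fitting of noise has been studied in much greater generality, for example by Muthukumar et al.\ (2019) and Bartlett et al.\ (2020)~\cite{MVSS,BLLT}.
Kobak et al.\ (2020) and Zhou et al.\ (2020)~\cite{KLS,ZSS} show that, for the minimum-norm interpolator, many noise features act as a ridge penalty on the signal.
This suggests another way to find the limiting signal weight, but one must first prove that SGD converges to the interpolator nearest its starting point.
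Our proof has no such step.
Ranade \& Sahai (2026)~\cite{RS} give an elementary analysis of a similar design, with one shared coordinate and orthogonal nuisance directions.
They treat regression and one-pass SGD from zero, in a regime where good predictors do not interpolate.

\paragraph{Paper Organization.}
Section~\ref{sec:model} defines the model and the votes, and makes Claims~\ref{clm:avg} and~\ref{clm:mean} precise.
Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:discussion} discusses its hypotheses.
The complete proof is in Appendix~\ref{sec:proof}.

\section{Training Loss via Votes}\label{sec:model}

\subsection{Notation and Preliminaries}

\paragraph{The Model.}
As in~\cite{NKK}, fix $0\le p<1/2$ and draw a labeled point $(\bx,y)$ with
\[
\bx=\eta y\,\be_1+\be_k\in\mathbb{R}^d .
\]
Here $\be_1,\dots,\be_d$ is the standard basis, and $y,k,\eta$ are independent: $y$ is uniform on $\{\pm1\}$, $k$ is uniform on $\{2,\dots,d\}$, and $\eta$ equals $-1$ with probability $p$ and $+1$ otherwise.
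A weight vector $\bw$, with coordinates $\bw(i)$, is correct on $(\bx,y)$ if $y\langle\bw,\bx\rangle>0$.
The best possible population accuracy is $1-p$, attained by $\be_1$.
The training set consists of $n$ independent draws $(\bx_j,y_j)$, with associated $k_j$ and $\eta_j$.

\paragraph{The Algorithm.}
The loss is $\cL(\bw)=\frac1n\sum_{j=1}^n(1-y_j\langle\bw,\bx_j\rangle)^2$, and the initial vector $\bw_0$ is fixed before the data are drawn.
At step $t$, SGD draws a fresh uniform index $j\in\{1,\dots,n\}$ and sets
\begin{equation}\label{eq:sgd}
\bw_{t+1}=\bw_t+\gamma_t\bigl(1-y_j\langle\bw_t,\bx_j\rangle\bigr)\,y_j\bx_j .
\end{equation}
This is a gradient step of size $\gamma_t/2$ on the $j$th square.
We allow any fixed schedule with $\gamma_t\in[0,1]$ and $\sum_t\gamma_t(1-\gamma_t)=\infty$, such as a constant in $(0,1)$ or $\gamma_t=1/(t+1)$.

\subsection{Votes}

\begin{definition}
The \emph{votes} of a weight vector $\bw$ are the $n+1$ numbers
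\[
u_0=\bw(1),\qquad u_j=\eta_j\bigl(1-y_j\bw(k_j)\bigr)\quad(1\le j\le n).
\]
We write $m$ for the mean of the $n+1$ votes of $\bw_0$.
\end{definition}

Since $y_j\langle\bw,\bx_j\rangle=\eta_j\bw(1)+y_j\bw(k_j)$, each residual is, up to sign, a difference of two votes:
\begin{equation}\label{eq:res}
1-y_j\langle\bw,\bx_j\rangle=\eta_j\,(u_j-u_0).
\end{equation}
In this language the two claims read as follows.

\medskip\noindent
\textbf{Claim 1} (Restated)\textbf{.}
\emph{If $k_1,\dots,k_n$ are distinct, then almost surely every vote of $\bw_t$ tends to $m$.}

\medskip\noindent
\textbf{Claim 2} (Restated)\textbf{.}
\emph{For $\bw_0$ as in Theorem~\ref{thm:main} below, $m>1-2p-\epsilon$ with probability at least $1-8/(\epsilon^2n)$.}

\section{Averaging Keeps the Signal}\label{sec:theory}

\begin{restatable}{thm}{mainthm}\label{thm:main}
Let $\epsilon>0$, and suppose that $\bw_0(1)\ge 1-\epsilon n/2$ and $|\bw_0(i)|\le 1-2p-\epsilon$ for all $i>1$.
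With probability at least $1-n^2/d-8/(\epsilon^2n)$ over the training set, the following holds for almost every run of SGD: for all sufficiently large $t$, the classifier $\bw_t$ has sample accuracy $1$ and population accuracy within $n/(d-1)$ of $1-p$.

On these training sets, the same conclusion holds for every sequence $(\bw_t)$ such that $\bw_t-\bw_0\in\operatorname{span}(\bx_1,\dots,\bx_n)$ and $\cL(\bw_t)\to0$.
\end{restatable}

\begin{proof}[Proof sketch]
A step on point $j$ transfers the amount $\gamma_t(u_j-u_0)$ from $u_j$ to $u_0$, which leads to Claim~\ref{clm:avg}.
The initial votes $u_1,\dots,u_n$ are i.i.d.\ with mean $1-2p$, which leads to Claim~\ref{clm:mean}.
Appendix~\ref{sec:proof} gives the details.
\end{proof}

Theorem~1 of~\cite{NKK} is the case where $\epsilon$ is constant, $n\to\infty$ with $n=o(\sqrt d)$, and $\bw_0(1)\ge-n^{0.99}$.
Indeed, $-n^{0.99}\ge1-\epsilon n/2$ for large $n$, and all our error terms then tend to zero.\footnote{As in the proof in~\cite{NKK}, the population accuracy is $1-p$ up to an error that vanishes in this limit.
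Some error is unavoidable, since fitting a noisy training point means contradicting the optimal classifier at a point of positive probability.}
The step sizes in~\cite{NKK} are left unspecified, subject to convergence to a global minimum.
The last sentence of Theorem~\ref{thm:main} covers every such choice, with any batch size and any order of the examples.

\section{Discussion and Future Work}\label{sec:discussion}

The number $m$ also explains the hypotheses on the initialization.
Put $b=1-2p-\epsilon$, suppose $\epsilon<b$, and give weight $b$ to every coordinate absent from the training set.
If $|m|<b$, the trained classifier predicts $+1$ on all points using such a coordinate, so its accuracy is $1/2+o(1)$ in the regime above.
Here are two ways for this to happen with high probability.
\begin{enumerate}[(i)]
\item If $\bw_0(1)=-2\epsilon n$ and $\bw_0(i)=b$ for all $i>1$, then $m\to b-\epsilon$ in probability.
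Thus our bound on $\bw_0(1)$ is optimal up to a constant factor.
\item If $\bw_0(1)=0$ and $\bw_0(k_j)=b\eta_jy_j$, then $u_j=\eta_j-b$ initially, and $m\to\epsilon$ in probability.
Thus $\bw_0$ cannot depend arbitrarily on the data, a restriction that is also implicit in the Chebyshev step of~\cite{NKK}.
\end{enumerate}
In the picture proposed in~\cite{NKK}, overfitting begins from a classifier that was itself learned from the training set.
In view of (ii), it would be interesting to know which early phases of training, particularly in nonlinear models, produce a safe starting point.

\newpage
\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first study training on a fixed data set with the following property.
The probability that it fails is accounted for in the proof of the theorem.

\begin{assumption}\label{asp}
The indices $k_1,\dots,k_n$ are distinct.
\end{assumption}

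\begin{lemma}[SGD averages the votes]\label{lem:avg}
Under Assumption~\ref{asp}, every vote of $\bw_t$ tends to $m$ in almost every run of SGD.
The same holds for any sequence with $\bw_t-\bw_0\in\operatorname{span}(\bx_1,\dots,\bx_n)$ and $\cL(\bw_t)\to0$.
\end{lemma}

\begin{proof}
Adding $\delta\eta_jy_j\bx_j=\delta(\be_1+\eta_jy_j\be_{k_j})$ to the weights raises $u_0$ by $\delta$, lowers $u_j$ by $\delta$, and changes no other vote.
Hence the votes $u_0,\dots,u_n$ of $\bw_t$ have mean $m$ for every $t$.
The mean minimizes the sum of squared deviations, so
\begin{equation}\label{eq:var}
V_t:=\sum_{j=0}^n(u_j-m)^2\;\le\;\sum_{j=1}^n(u_j-u_0)^2 .
\end{equation}
By \eqref{eq:res} the right side equals $n\cL(\bw_t)$, which proves the second assertion.

By \eqref{eq:sgd} and \eqref{eq:res}, an SGD step on point $j$ is the move above with $\delta=\gamma_t(u_j-u_0)$.
Therefore
\[
V_t-V_{t+1}=2\delta(u_j-u_0)-2\delta^2=2\gamma_t(1-\gamma_t)(u_j-u_0)^2\ge0 .
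\]
Averaging over $j$ and using \eqref{eq:var} gives $\E V_{t+1}\le\bigl(1-\tfrac2n\gamma_t(1-\gamma_t)\bigr)\E V_t$.
Since $\sum_t\gamma_t(1-\gamma_t)=\infty$, we get $\E V_t\to0$.
As $V_t$ is nonnegative and nonincreasing, $V_t\to0$ almost surely.
\end{proof}

For convenience we repeat the statement of the theorem.

\mainthm*

\begin{proof}
Put $b=1-2p-\epsilon$, so that $0\le b<1$.
The initial votes $\eta_j(1-y_j\bw_0(k_j))$, $1\le j\le n$, are i.i.d.
Since $y_j$ is a uniform sign independent of $(\eta_j,k_j)$, they have mean $\E\eta_j=b+\epsilon$ and second moment $1+\E[\bw_0(k_j)^2]\le2$.
By Chebyshev's inequality, their sum is at least $nb+\epsilon n/2$ except with probability at most $8/(\epsilon^2n)$.
In that case, adding the remaining vote $\bw_0(1)\ge1-\epsilon n/2$ gives
\[
m\ge\frac{nb+1}{n+1}>b .
\]
Assumption~\ref{asp} fails with probability at most $\binom n2/(d-1)\le n^2/d$.

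Now fix a training set that satisfies both Assumption~\ref{asp} and $m>b$, and apply Lemma~\ref{lem:avg}.
All residuals \eqref{eq:res} tend to $0$, and $\bw_t(1)\to m$.
So for all large $t$, the sample accuracy is $1$ and $\bw_t(1)>b$.
For such $t$, consider a fresh point with $k\notin\{k_1,\dots,k_n\}$.
Training never changed coordinate $k$, and $|\bw_0(k)|\le b$, so
\[
y\langle\bw_t,\bx\rangle=\eta\,\bw_t(1)+y\,\bw_0(k)
\]
has the sign of $\eta$.
Finally, $\Pr[\eta=1]=1-p$ and $\Pr[k\in\{k_1,\dots,k_n\}]=n/(d-1)$, so the population accuracy is within $n/(d-1)$ of $1-p$.
\end{proof}

\end{document}
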